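\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\xs}{X_S}
\newcommand{\xsbar}{X_{\bar S}}

\title{Projecting the Fit: A Short Proof of Feature Recovery in Socratic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A key step in Socratic learning is finding the few features that explain why two models disagree.
Varma et al.\ use the LASSO for this step, and their main theorem says that a sample size logarithmic in the number of features is enough.
The standard proofs of such guarantees work through the subgradient equations of the LASSO.
We give a proof by \emph{projection}: replacing the irrelevant features by their projections onto the relevant ones strictly lowers the objective, so no minimizer uses them.
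The regularization parameter printed in the original theorem is incorrect, as a two-feature example shows.
After correcting this value, we obtain the full conclusion under the original conditions, with a sample bound that is smaller by a factor of at least four.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Weak supervision sources are often more reliable on some parts of a dataset than on others.
Socratic learning \cite{varma} looks for these parts with a \emph{difference model}, which regresses the disagreement between a generative and a discriminative model on a large set of binary features.
Theorem~1 of \cite{varma} gives conditions under which this regression selects exactly the relevant features with high probability.

The main difficulty in such a theorem is showing that the irrelevant coefficients are exactly zero.
The usual approach builds a candidate solution, certifies it with a subgradient, and then rules out other solutions \cite{wainwright}.
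A more direct approach eliminates one block of variables from the subgradient equations \cite{vdgb}.
Either way, the argument rests on a characterization of the minimizers of a nonsmooth function.

We instead take any coefficient vector that uses an irrelevant feature and write down a better one.
As an example, suppose that the projection of an irrelevant feature $x_3$ onto the relevant features is $0.3x_1+0.4x_2$.
Trading one unit of $x_3$ for this combination saves at least $0.3$ in $\ell_1$ norm.
All that we lose is the part of $x_3$ orthogonal to $x_1$ and $x_2$, which by assumption is only weakly correlated with the disagreement.
Tropp \cite{greed} used this trade for noiseless basis pursuit.
It also handles the LASSO, because a projection cannot increase the quadratic term of the objective.

\textbf{Summary of Contributions}
We prove the recovery guarantee for the difference model with one comparison of objective values, one derivative bound, and one application of Hoeffding's inequality.
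Section~\ref{sec:method} states the guarantee, and Appendix~\ref{app:proof} contains the entire proof.
Section~\ref{sec:examples} shows that the original statement is false with its printed regularization parameter, so a correction cannot be avoided.

\section{Background}
\label{sec:bg}
We recall the setting of \cite{varma}.
There are $N$ objects, a feature matrix $X\in\{-1,1\}^{N\times P}$, and a disagreement vector $\tilde Y\in[-1,1]^N$.
The columns of $X$ are split into relevant features $\xs$ and irrelevant features $\xsbar$.
No linear model for $\tilde Y$ is assumed.

\paragraph{Difference Model}
The selected features are those with non-zero coefficients in a solution of the LASSO problem
\begin{align}
\label{eq:lasso}
\min_\theta\ \frac{1}{2N}\|X\theta-\tilde Y\|_2^2+\lambda\|\theta\|_1 .
\end{align}
The factor $1/(2N)$ only fixes the units of $\lambda$.
The main text of \cite{varma} omits it, and our $\lambda$ corresponds to $2N\lambda$ there.

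\paragraph{Sampling Model}
The proof in \cite{varma} treats $X$ as fixed and applies a concentration inequality across objects, leaving the required independence implicit.
We make it explicit: $X$ is fixed (or conditioned on), and the entries of $\tilde Y$ are independent, though not necessarily identically distributed.
Other readings are covered at the end of Appendix~\ref{app:proof}.
The observed and expected correlations are
\[
\hat\rho=\frac1N X^T\tilde Y,\qquad \rho=\mathbb E[\hat\rho].
\]
The vector $\rho_S$ is written $\mathbb E[\xs\tilde Y]$ in \cite{varma}.

\section{Recovery by Projection}
\label{sec:method}
This section first defines the map that drives the proof.
It then lists the conditions of \cite{varma} and states the guarantee.

\subsection{Projection: Removing Irrelevant Features}
Let
\[
\Sigma_{SS}=\frac1N\xs^T\xs,\qquad
\Sigma_{S\bar S}=\frac1N\xs^T\xsbar,\qquad
A=\Sigma_{SS}^{-1}\Sigma_{S\bar S},
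\]
where $\Sigma_{SS}$ is invertible, as in \cite{varma}.
The orthogonal projection $\Pi_S=\xs(\xs^T\xs)^{-1}\xs^T$ satisfies $\Pi_S\xs=\xs$ and $\Pi_S\xsbar=\xs A$.
Split a coefficient vector as $\theta=(u,v)$, with $u$ indexed by $S$ and $v$ by $\bar S$.
Then
\begin{align}
\label{eq:map}
\theta'=(u+Av,\,0)\qquad\text{satisfies}\qquad X\theta'=\Pi_SX\theta .
\end{align}

\subsection{Theoretical Guarantees}
For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.
The \emph{incoherence} condition is
\begin{align}
\label{eq:inc}
\|A^T\|_\infty=\|\Sigma_{S\bar S}^T\Sigma_{SS}^{-1}\|_\infty\le1-\alpha ,
\end{align}
where $0<\alpha\le1$.
It says that each column of $A$ has $\ell_1$ norm at most $1-\alpha$, so $\|Av\|_1\le(1-\alpha)\|v\|_1$ for all $v$.
The \emph{dependence} condition limits how much an error in the correlations can move the coefficients:
\begin{align}
\label{eq:dep}
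\|\Sigma_{SS}^{-1}\|_\infty\le\beta .
\end{align}
Each \emph{relevant} feature must have a sizable expected least squares coefficient:
\begin{align}
\label{eq:rel}
|\Sigma_{SS}^{-1}\rho_S|\ge\gamma>0\quad\text{element-wise}.
\end{align}
Finally, each \emph{irrelevant} feature must have little correlation with the residual: for some $c>0$,
\begin{align}
\label{eq:irrel}
\epsilon:=\|\rho_{\bar S}-A^T\rho_S\|_\infty
=\frac1N\left\|\mathbb E\big[\xsbar^T(\Pi_S-I)\tilde Y\big]\right\|_\infty
\le\frac{\alpha\gamma}{\beta}-c .
\end{align}
In \cite{varma}, this condition is displayed without the factor $1/N$ but used with it.
Including the factor weakens the condition, so our result covers both versions.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:inc}--\eqref{eq:irrel}, let $\delta>0$, and let
\[
N\ge\frac{8}{c^2}\log\left(\frac{2P}{\delta}\right).
\]
With probability at least $1-\delta$, problem \eqref{eq:lasso} with $\lambda=\frac\gamma\beta-\frac c2$ has a unique solution, and its support is exactly $S$.
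If \eqref{eq:irrel} holds with $2c$ in place of $c$, the same is true for $\lambda=\frac\gamma\beta-\frac c\alpha$.
\end{theorem}

For comparison, Theorem~1 of \cite{varma} claims recovery under \eqref{eq:inc}--\eqref{eq:irrel} with
\begin{align}
\label{eq:orig}
\lambda=\lambda_0:=\frac\gamma\beta-\frac c\alpha
\qquad\text{and}\qquad
N\ge\frac{\max(8\beta^4/\gamma^2,\,32)}{c^2}\log\left(\frac{4P}{\delta}\right).
\end{align}
Every such $N$ meets our bound.
The first assertion of Theorem~\ref{thm:main} therefore contains the original theorem with $\lambda$ corrected, and the second shows how to keep $\lambda_0$ by widening the margin.

In outline, the proof in the appendix runs as follows.
With high probability, every entry of $\hat\rho$ is within $c/2$ of its mean.
On this event, the map \eqref{eq:map} saves more in penalty than it costs in squared error whenever $v\neq0$, so no irrelevant feature is selected.
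The remaining coefficients then differ from $\Sigma_{SS}^{-1}\rho_S$ by less than $\gamma$, so none of them vanishes.

\section{Counterexamples for the Original Parameter}
\label{sec:examples}
We now show that the choice \eqref{eq:orig} can fail, with or without the normalizing factors in \eqref{eq:lasso} and \eqref{eq:irrel}.
The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{A Two-Feature Dataset}
Let $N$ be even, $P=2$, and $S=\{1\}$.
Let $x_1$ be the all-ones column, and let $x_2$ have equally many entries $1$ and $-1$.
For $0\le\eta\le\frac14$, set
\[
\tilde Y=\tfrac12x_1+\eta x_2+\xi ,
\]
where the $\xi_i$ are independent and uniform on $[-\frac14,\frac14]$.
Then $\tilde Y\in[0,1]^N$ and $\epsilon=\eta$, and we may take $\alpha=\beta=1$ and $\gamma=\frac12$, so that $\lambda_0=\frac12-c$.

Since the columns are orthogonal, \eqref{eq:lasso} minimizes $\frac12\theta_j^2-\hat\rho_j\theta_j+\lambda|\theta_j|$ separately for each $j$.
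The irrelevant feature is thus selected exactly when $|\hat\rho_2|>\lambda$.
Here $\hat\rho_2=\eta+Z$, where $Z=x_2^T\xi/N$ is symmetric and has a density.
Dropping the factor $1/(2N)$ lowers the threshold to $\lambda/(2N)$, which only makes this error more likely.

\subsection{Failure of Recovery}
First, take $\eta=c=\frac14$.
Conditions \eqref{eq:inc}--\eqref{eq:irrel} hold and $\lambda_0=\eta$, so the irrelevant feature is selected whenever $Z>0$.
Recovery fails with probability at least $\frac12$, however large $N$ is.

Next, take $\eta=0$ and $\frac14\le c<\frac12$, so that \eqref{eq:irrel} holds even without the factor $1/N$.
Fix $\delta\in(0,1)$ and an even $N\ge512\log(8/\delta)$, which satisfies \eqref{eq:orig} for all such $c$.
The failure probability is at least $\Pr(|Z|>\frac12-c)$, and this tends to $1$ as $c\to\frac12$.

In both cases, $\lambda_0$ leaves too little room for sampling error.
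The proof in \cite{varma} argues that an interval of good parameters is non-empty, but does not check that $\lambda_0$ lies in it.

\section{Related Work}
\label{sec:related}
Support recovery under incoherence is a classical topic \cite{fuchs,relax,zhaoyu,wainwright}.
The standard proof is the primal--dual witness method of Wainwright \cite{wainwright}.
It solves the problem restricted to $S$, extends a subgradient to $\bar S$, verifies strict dual feasibility, and deduces that all other minimizers vanish on $\bar S$ too.
Recent papers continue to follow this route \cite{craig,mesforush}.
Varma et al.\ \cite{varma} also solve the block subgradient equations, and then prove separate concentration bounds for the least squares coefficients and the residual correlations.
We keep their division into a deterministic lemma and a probabilistic step.
Our lemma needs no candidate solution or certificate, and only the raw correlations have to concentrate.

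The deterministic fact behind our lemma is essentially due to Tropp \cite[Lemma~6]{relax}, who proves support containment for an arbitrary response.
His proof characterizes the restricted minimizer by a subgradient and then studies its perturbations (see also \cite{corrigendum}).
The closest argument for the LASSO that we know is that of van de Geer and B\"uhlmann \cite[Lemmas~6.1 and~6.2]{vdgb}, stated for the noiseless problem.
They also work with an arbitrary minimizer and project onto the relevant features.
To do so, they write both blocks of the subgradient equations, eliminate one block, and pair the result with the irrelevant coefficients to obtain a Schur complement identity.
Our comparison of $\theta$ with $\theta'$ replaces this derivation and uses no optimality condition.

Finally, two ingredients of our proof are borrowed.
The map \eqref{eq:map} and its contraction of the $\ell_1$ norm come from Tropp's analysis of basis pursuit \cite{greed}, where the fit is exact and the map leaves it unchanged.
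The $\ell_\infty$ bound on the relevant coefficients is the usual one \cite{relax,wainwright}.
Our contribution is to apply the map directly to the penalized objective, sampling error included.

\section{Conclusion}
We proved that the difference model recovers the relevant features by showing that projecting the fit improves every coefficient vector that uses an irrelevant one.
The argument supplies a valid regularization parameter in place of the printed one, and it lowers the sample bound to $8c^{-2}\log(2P/\delta)$.

\begin{thebibliography}{11}
\small
\bibitem{craig}
E.~Craig, S.~Chatterjee, and R.~Tibshirani.
Supervised learning with in-context prediction.
arXiv:2512.09912, 2025. Lemma B.5.11.

\bibitem{fuchs}
J.-J. Fuchs.
Recovery of exact sparse representations in the presence of bounded noise.
\emph{IEEE Trans. Inform. Theory}, 51(10):3601--3608, 2005.

\bibitem{hoeffding}
W.~Hoeffding.
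Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{mesforush}
S.~Mesforush and R.~Parhi.
Lasso universality under linearly dependent covariates in the sparse regime.
arXiv:2608.08390, 2026. Section 5.1.

\bibitem{greed}
J.~A. Tropp.
Greed is good: Algorithmic results for sparse approximation.
\emph{IEEE Trans. Inform. Theory}, 50(10):2231--2242, 2004.

\bibitem{relax}
J.~A. Tropp.
Just relax: Convex programming methods for identifying sparse signals in noise.
\emph{IEEE Trans. Inform. Theory}, 52(3):1030--1051, 2006.

\bibitem{corrigendum}
J.~A. Tropp.
Corrigendum in ``Just relax: Convex programming methods for identifying sparse signals in noise''.
\emph{IEEE Trans. Inform. Theory}, 55(2):917--918, 2009.

\bibitem{vdgb}
S.~van de Geer and P.~B\"uhlmann.
On the conditions used to prove oracle results for the Lasso.
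\emph{Electron. J. Stat.}, 3:1360--1392, 2009. Lemma numbers refer to arXiv:0910.0722.

\bibitem{varma}
P.~Varma, B.~He, D.~Iter, P.~Xu, R.~Yu, C.~De~Sa, and C.~R\'e.
Socratic learning: Augmenting generative models to incorporate latent subsets in training data.
arXiv:1610.08123, 2016.

\bibitem{wainwright}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Trans. Inform. Theory}, 55(5):2183--2202, 2009.

\bibitem{zhaoyu}
P.~Zhao and B.~Yu.
On model selection consistency of Lasso.
\emph{J. Mach. Learn. Res.}, 7:2541--2563, 2006.
\end{thebibliography}

\appendix
\section{Proof of Main Theorem}
\label{app:proof}

\begin{lemma}
\label{lem:det}
Assume \eqref{eq:inc}--\eqref{eq:rel}, and let $\epsilon=\|\rho_{\bar S}-A^T\rho_S\|_\infty$.
If $\|\hat\rho-\rho\|_\infty<t$ and
\begin{align}
\label{eq:window}
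\frac{\epsilon+2t}{\alpha}\le\lambda+t\le\frac\gamma\beta ,
\end{align}
then problem \eqref{eq:lasso} has a unique solution, and its support is $S$.
\end{lemma}

\begin{proof}
The left inequality in \eqref{eq:window} reads $\epsilon+(2-\alpha)t\le\alpha\lambda$.
In particular $\lambda>0$, so a minimizer exists.
Up to an additive constant, the objective is
\[
F(\theta)=\frac1{2N}\|X\theta\|_2^2-\hat\rho^T\theta+\lambda\|\theta\|_1 .
\]

First, we exclude the irrelevant features.
Let $\theta=(u,v)$ with $v\ne0$, and let $\theta'=(u+Av,0)$, so that $\theta-\theta'=(-Av,v)$.
Using \eqref{eq:map} and $\|Av\|_1\le(1-\alpha)\|v\|_1$, we compare the three terms of $F$:
\begin{align*}
\|X\theta'\|_2&=\|\Pi_SX\theta\|_2\le\|X\theta\|_2,\\
\hat\rho^T(\theta-\theta')&=(\rho_{\bar S}-A^T\rho_S)^Tv+(\hat\rho-\rho)^T(\theta-\theta')
<\big(\epsilon+(2-\alpha)t\big)\|v\|_1\le\alpha\lambda\|v\|_1,\\
\lambda\|\theta'\|_1&\le\lambda\|u\|_1+\lambda(1-\alpha)\|v\|_1=\lambda\|\theta\|_1-\alpha\lambda\|v\|_1 .
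\end{align*}
Hence $F(\theta')<F(\theta)$, and every minimizer has the form $(u,0)$.
The minimizer is unique because $\Sigma_{SS}$ is positive definite, which makes $F(u,0)$ strictly convex in $u$.

Next, we show that the minimizer $(u,0)$ uses every relevant feature.
The first two terms of $F$ have gradient $\Sigma_{SS}u-\hat\rho_S$ in $u$.
No entry of this gradient exceeds $\lambda$ in absolute value, since otherwise a small step in that coordinate would lower these terms by more than it raises the penalty.
By \eqref{eq:dep} and \eqref{eq:window},
\[
\|u-\Sigma_{SS}^{-1}\rho_S\|_\infty\le\beta\,\|\Sigma_{SS}u-\rho_S\|_\infty<\beta(\lambda+t)\le\gamma .
\]
By \eqref{eq:rel}, no entry of $u$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Hoeffding's inequality \cite{hoeffding} states that an average of $N$ independent $[-1,1]$-valued variables differs from its mean by $t$ or more with probability at most $2e^{-Nt^2/2}$.
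Each of the $P$ entries of $\hat\rho$ is such an average.
With $t=c/2$, a union bound gives
\[
\Pr\big(\|\hat\rho-\rho\|_\infty\ge t\big)\le2Pe^{-Nc^2/8}\le\delta .
\]
By Lemma~\ref{lem:det}, it remains to check \eqref{eq:window}.
For $\lambda=\gamma/\beta-c/2$, condition \eqref{eq:irrel} gives $(\epsilon+2t)/\alpha\le\gamma/\beta=\lambda+t$.
For $\lambda=\gamma/\beta-c/\alpha$, condition \eqref{eq:irrel} with margin $2c$ gives $(\epsilon+2t)/\alpha\le\lambda$, and $\lambda+t\le\gamma/\beta$ because $\alpha\le1$.
\end{proof}

\paragraph{Other Sampling Models}
Randomness enters only through the bound on $\|\hat\rho-\rho\|_\infty$.
The martingale form of Hoeffding's inequality gives the same bound when $X$ is fixed and the variables $\tilde Y_i-\mathbb E\tilde Y_i$ are martingale differences.
The bound also holds when $X$ is random, the $N$ pairs of feature row and disagreement are independent, and $\rho$ is the unconditional mean of $\hat\rho$.
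In that case, with $\epsilon$ defined as in Lemma~\ref{lem:det}, the probability that the sample meets the conditions and recovery still fails is at most $\delta$.

\end{document}
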